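# The Cost of Verifying Abstract Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Abstract Neural Network (ANN) is obtained from a Deep Neural Network (DNN) by merging nodes and describing the merged weights in an abstract domain. Its purpose is to be cheaper to verify than the DNN. We determine when it is. Under the Exponential Time Hypothesis, verifying an abstraction with $m$ nodes takes time $2^{\Theta(m)}$ for intervals, but $2^{\Theta(m^2)}$ for octagons and polyhedra, even if at most four nodes are merged at a time. A DNN with $n$ nodes can be verified in time $2^{O(n)}$, so abstraction can square the exponent. It also raises the complexity class: the problem is $\exists\mathbb R$-hard for every convex domain at least as precise as octagons. The powerset domain, which is the most precise of all, has neither defect. Finally, we classify polyhedral weight domains. A rank-one condition on edges separates those for which the problem is NP-complete from those for which it is $\exists\mathbb R$-complete.

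## 1 Introduction

Deciding whether a ReLU DNN can produce an unsafe output is NP-complete [9,18]. With $n$ nodes, it can be done by solving $2^n$ linear programs (LPs), one per activation pattern. It is therefore attractive to verify a smaller network that over-approximates the given one.

Prabhakar and Afzal [16] construct such a network by merging nodes and enclosing the merged weights in intervals. They analyze it by mixed-integer linear programming. Sotoudeh and Thakur [20] extend the construction to arbitrary abstract domains, notably octagons and polyhedra, and establish when it is sound. They expect the resulting ANNs to make verification more scalable, but leave this open, together with the treatment of non-convex domains.

We settle the worst-case cost of verifying the output of their algorithm. Suppose the ANN has $m$ nodes, each representing at most $s\ge4$ nodes of the DNN. Our results are below. The lower bounds on time assume the Exponential Time Hypothesis (ETH).

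| Domain | Complexity | Time |
|---|---|---|
| Intervals | NP-complete | $2^{\Theta(m)}$ |
| Octagons | $\exists\mathbb R$-complete | $2^{\Theta(m^2)}$ |
| Polyhedra | $\exists\mathbb R$-complete | $s^{\Theta(m^2)}$ |
| Powerset | NP-complete | $s^{\Theta(m)}$ |

The first row is essentially known. Precision increases down the table, while cost rises and then falls. Octagons and polyhedra improve on the $2^n$ bound only when the network shrinks to $O(\sqrt n)$ nodes. The extra cost comes from taking convex hulls of weights: in our hard instances, no ReLU ever changes phase.

We also identify exactly which polytopes of weights can be handled by linear arithmetic. Every relational template domain contains a polytope that cannot. There are, however, relational domains that avoid the problem by respecting the rows and columns of the matrix. One of them refines intervals and retains the $2^m$ bound.

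**Outline.** Section 2 gives a motivating example and Section 3 fixes definitions. Section 4 classifies polyhedral domains. Section 5 proves the upper bounds. Section 6 shows how to construct hard abstractions, and Section 7 proves the quadratic lower bounds. Section 8 covers related work and Section 9 concludes.

## 2 Motivation

When two nodes are merged, the abstraction may use the weights of either one. Call this choice the *label* of the merged node. Consider a layer with two inputs, which are merged pairs with labels $q,q'\in\{0,1\}$. It has four outputs, the last two being merged pairs with labels $p,p'\in\{0,1\}$. Suppose the labels select the matrix

$$\begin{bmatrix} q&0\\ 0&q'\\ pq&(1-p)(1-q')\\ p'(1-q)&(1-p')q'\end{bmatrix}.$$

A convex domain encloses these matrices in a convex set. Let $W$ belong to that set, and let $y=W(z,1)^T$ with $1\le z\le2$. Impose the linear constraints

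$$y_3=y_1+1-y_2,\qquad y_4=z-y_1+y_2,\qquad z=1+y_2. \tag{1}$$

Which pairs $(t,u)=(y_2,\,y_1-y_2)$ remain possible? With intervals, the entries of $W$ are independent, and we get the quadrilateral $0\le t\le1$, $-t\le u\le1$.

### 2.1 Merging Can Multiply

Octagons also retain the following inequalities, which hold for all labels:

$$W_{31}\le W_{11},\qquad W_{32}\le1-W_{22},\qquad W_{31}+W_{32}\le1,$$
$$W_{41}\le 1-W_{11},\qquad W_{42}\le W_{22},\qquad W_{41}+W_{42}\le1.$$

The first constraint of (1) reads $W_{31}z+W_{32}=W_{11}z+1-W_{22}$. Since $z>0$, it forces $W_{31}=W_{11}$ and $W_{32}=1-W_{22}$. Hence $W_{11}\le W_{22}$. In the same way, the second constraint gives $W_{22}\le W_{11}$. Thus $W_{11}=W_{22}=t$ and $y_1=t(1+t)$, so

$$u=t^2 .$$

Every $t\in[0,1]$ occurs, even in the convex hull of the matrices. To see this, take $z=1+t$, give weight $t$ to $(q,q',p,p')=(1,1,1,0)$, and give weight $1-t$ to $(0,0,0,1)$.

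Over both octagons and polyhedra, then, this layer defines an arc of a parabola. We call it the *squaring gadget*. If we also require $u=1/2$, counterexamples exist, but none is rational.

## 3 Preliminaries

### 3.1 Networks and Queries

We identify an abstract value with the set of matrices it represents. For such a set $P$, write $Px=\{Wx:W\in P\}$. All numerical input data are rational.

**Definition 1.** An *ANN* is a sequence of weight sets $P^{(1)},\dots,P^{(L)}$ of matching dimensions, each followed by an activation that is either ReLU or the identity. A *DNN* is an ANN whose weight sets are singletons. Node counts include inputs and outputs.

**Definition 2.** A *query* consists of closed boxes $X$ and $Y$, where $Y$ may be unbounded. A *trace* is a sequence of vectors such that $v^{(0)}\in X$, $w^{(i)}\in P^{(i)}v^{(i-1)}$, $v^{(i)}$ is the activation applied to $w^{(i)}$, and $v^{(L)}\in Y$. The query is *positive* if a trace exists.

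Layers are instantiated independently in [20], so a query is positive exactly when some instantiation maps a point of $X$ into $Y$.

### 3.2 Layer-Wise Abstraction

We recall the construction of [20]. Take a DNN with ReLU hidden layers and a linear output layer. Partition each hidden layer into *blocks*. Each input and each output is a block by itself. The blocks are the nodes of the ANN.

**Definition 3.** Let $M$ be a weight matrix with row blocks $R_i$ and column blocks $Q_j$. Given probability vectors $\mu_i$ on $R_i$ and $\lambda_j$ on $Q_j$, the corresponding *merging* is

$$W_{ij}=|Q_j|\sum_{p\in R_i,\;q\in Q_j}\mu_i(p)\,M_{pq}\,\lambda_j(q).$$

It is *binary* if all these probability vectors are point masses.

The weight set of an abstract layer is the hull of all mergings in the chosen domain.

- *Powerset:* the set of mergings itself.
- *Polyhedra:* its convex hull.
- *Octagons:* the set given by the best bounds on all forms $\pm W_e$ and $\pm W_e\pm W_f$, for entries $e,f$.
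- *Intervals:* the set given by the best bounds on all $\pm W_e$.

We add the *column domain*, which takes the convex hull of the possible values of each column separately. In a convex domain the binary mergings suffice [20, Theorem 1].

**Definition 4.** An instance of $\mathrm{Reach}_{\mathcal A}$ is a DNN, a partition and a query. The question is whether the query is positive for the abstraction over the domain $\mathcal A$. We write $n$ for the number of DNN nodes, $m$ for the number of blocks, and $s\ge2$ for a bound on the block sizes.

### 3.3 Facts from Complexity Theory

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals. It contains NP and is believed to be larger. We use four known results.

**(F1)** It is $\exists\mathbb R$-complete to decide whether a system of equations $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$ [1]. Since
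$$xy=8\left(\tfrac{x+y}4\right)^2-2\left(\tfrac x2\right)^2-2\left(\tfrac y2\right)^2,$$
such a system can be written with linear equations and squares of numbers in $[0,1]$.

**(F2)** Satisfiability of a formula with $r$ quadratic atoms in $v$ real variables can be decided in time $(2r)^{O(v)}$ times a polynomial in its length [17].

**(F3)** Under ETH, there is $c_0>0$ such that Subset Sum with $N$ items cannot be solved in time $2^{c_0N}$ times a polynomial in the input length. This follows from the sparsification lemma [8] and the standard reduction from 3-SAT.

**(F4)** A nonempty polyhedron in $\mathbb R^v$ whose inequalities each have at most $b$ bits contains a rational point with $\mathrm{poly}(v,b)$ bits, however many inequalities there are [19, Theorem 10.2].

## 4 Tame and Wild Weight Sets

We first consider arbitrary ANNs whose weight sets are rational polytopes, given by linear inequalities. The *layer relation* of $P$ is $G(P)=\{(x,y):y\in Px\}$.

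**Definition 5.** A pair of vertices $V,V'$ of $P$ is *visible* if the segment $[Vx,V'x]$ is an edge of $Px$ for all $x$ in some nonempty open set. We call $P$ *tame* if $V-V'$ has rank one for every visible pair, and *wild* otherwise.

**Definition 6.** A *polyhedral domain* is a family of rational polytopes of matrices that contains all singletons and is closed under block-diagonal sums.

**Theorem 1.** *For a rational polytope $P$, the following are equivalent:*

1. *$P$ is tame.*
2. *The edges of all the polytopes $Px$ have finitely many directions in total.*
3. *$G(P)$ is a finite union of polyhedra.*

*Deciding queries on ANNs over a polyhedral domain is NP-complete if all its members are tame, and $\exists\mathbb R$-complete otherwise.*

The proof is in Appendix A.

**Example 1.** Condition 2 gives many tame sets. If the rows vary independently, then $Px$ is a box. If the columns vary independently in polytopes $C_j$, then $Px=\sum_jx_jC_j$, whose edges are parallel to edges of the $C_j$. Minkowski sums of tame sets are tame, and so are zonotopes with rank-one generators. The doubly stochastic matrices are tame as well, because $Px$ is then a permutahedron.

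A *template domain* is specified by a set of rational coefficient tuples that includes $(1)$ and $(-1)$. Its members are the polytopes defined by inequalities $\sum_ic_iW_{e_i}\le b$, where $c$ is one of the tuples, the entries $e_i$ are distinct, and $b$ is rational. Zones, octagons and polyhedra are examples.

**Corollary 1.** *Deciding queries is $\exists\mathbb R$-complete over every template domain other than intervals.*

*Proof.* Some tuple has two nonzero coefficients, say $c_1,c_2$. Apply it to the diagonal, and fix all entries except $W_{11},W_{22}$ to zero. The domain then contains the polygon defined by $|W_{11}|,|W_{22}|\le1$ and $c_1W_{11}+c_2W_{22}\le0$. This polygon has an edge in the rank-two direction $\mathrm{diag}(c_2,-c_1,0,\dots,0)$. The map $W\mapsto Wx$ is injective on it whenever $x_1x_2\ne0$, so the polygon is wild. ∎

## 5 Verification Algorithms

We now return to ANNs produced by layer-wise abstraction.

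**Theorem 2.** *Up to a polynomial in the input length, $\mathrm{Reach}_{\mathcal A}$ can be decided in time*

- *$2^m$ for intervals and columns,*
- *$\min\{s^{3m},3^n\}$ for the powerset,*
- *$2^{O(m^2)}$ for octagons,*
- *$s^{O(m^2)}$ for polyhedra.*

*It is in NP for intervals, columns and the powerset, and in $\exists\mathbb R$ for octagons and polyhedra.*

*Proof.* Consider a layer with concrete matrix $M$, weight set $P$, abstract input $z$ and pre-activation $w$. Let $a$ be its number of row blocks.

*Intervals.* Once the signs of the $z_j$ are fixed, each $w_i$ ranges independently between two linear forms in $z$. Guess the sign of every input and every hidden pre-activation, and solve an LP.

*Columns and powerset.* After the first layer, $z\ge0$. The vectors with $u_q=|Q_j|\lambda_j(q)z_j$ for $q\in Q_j$ are exactly the $u\ge0$ satisfying $\sum_{q\in Q_j}u_q=|Q_j|z_j$ for all $j$. For the powerset, $w\in Pz$ therefore holds exactly when some such $u$ satisfies, for all $i$,

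$$\min_{p\in R_i}\sum_qM_{pq}u_q\;\le\;w_i\;\le\;\max_{p\in R_i}\sum_qM_{pq}u_q. \tag{2}$$

In the first layer, (2) holds with $u=z$. For each block, guess the two nodes that witness (2) and the ReLU phase. What remains is an LP. A block $R$ contributes at most $2|R|^2\le\min\{s^3,3^{|R|}\}$ choices.

In the column domain, column $j$ ranges over a convex hull of boxes, one for each $q\in Q_j$. The condition becomes (2) with the minimum and maximum moved inside the sums, which is linear in $u$. The first layer is the same as for intervals. Hence only signs need to be guessed.

*Polyhedra.* By Carathéodory's theorem, $w\in Pz$ exactly when $w$ is a convex combination of $a+1$ vectors $Wz$ with $W$ binary. A layer has at most $s^m$ binary mergings, and at most $2m$ are needed over all layers. For each of the at most $s^{2m^2}$ choices, the traces are described by $O(m)$ quadratic atoms in $O(m)$ variables. Apply (F2). Guessing the mergings also gives membership in $\exists\mathbb R$.

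*Octagons.* Each octagon bound depends on at most four blocks, so $P$ is computable in polynomial time. This gives membership in $\exists\mathbb R$.

For the time bound, suppose the matrices have $D$ entries, and let $F$ be a nonempty face of $P$. Among the inequalities tight on $F$, choose a maximal family with linearly independent normals, and add these normals. The sum is an integer vector of $\ell_1$-norm at most $2D$ whose set of maximizers over $P$ is exactly $F$. There are at most $2^D\binom{3D}{D}\le16^D$ such vectors. Thus $P$ has at most $16^D$ nonempty faces, and linear programming lists them.

If $w\in Pz$, any vertex of $\{W\in P:Wz=w\}$ lies in a face of $P$ of dimension at most $a$. Guess such a face in each layer. There are at most $16^{m^2}$ choices in total. Parametrizing these faces leaves $O(m^4)$ quadratic atoms in $O(m)$ variables, and (F2) applies. ∎

**Remark 1.** The column domain is the most precise one whose layer relations are convex on non-negative inputs. On those inputs, its relation is the convex cone generated by the pairs $(e_j,We_j)$, where $e_j$ is a unit vector and $W$ is a merging. The relation of every domain contains these pairs and their positive multiples.

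## 6 Hard Abstractions

Corollary 1 does not show that abstraction ever produces a hard instance. Its proof relates two entries in different rows and different columns, and such entries vary independently over the mergings. We therefore need a way to program the abstraction algorithm itself.

### 6.1 Table Systems

**Definition 7.** A *table system* consists of:

- columns $j$, each with a finite label set $Q_j$ and a compact interval $I_j\subseteq[0,\infty)$;
- rows $i$, each with a finite label set $R_i$;
- entries $M_{ij}(p,q)$ for $p\in R_i$ and $q\in Q_j$, which are zero unless specified;
- linear equations and weak inequalities on the column values $z$ and row values $y$.

A choice of all labels gives a *pure matrix* $(M_{ij}(p_i,q_j))_{ij}$. A *solution* over octagons or polyhedra is a pair $z\in\prod_jI_j$, $y=Wz$ that satisfies the constraints, with $W$ in the corresponding hull of the pure matrices. Over the powerset, $W$ must be the expected pure matrix under independently drawn labels.

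**Lemma 1.** *Consider a table system with at most $k$ rows, columns and constraints, and label sets of size at most $s$. In polynomial time, one can construct a three-layer DNN, a partition into $O(k)$ blocks of size at most $s$, and a query with $X=\{1\}$. Over each of octagons, polyhedra and the powerset, the query is positive exactly when the system has a solution.*

The proof is in Appendix B. No hidden pre-activation in this construction is ever negative.

Convex hulls and octagon hulls commute with Cartesian products. Systems on disjoint rows and columns can therefore be combined, and they interact only through the constraints. The squaring gadget is a table system. So, over octagons and polyhedra, **we may use the square of any linear expression confined to $[0,1]$, at the price of $O(1)$ rows, columns and constraints.**

### 6.2 Convex Domains

**Theorem 3.** *Let $\mathcal A$ be any convex domain at least as precise as octagons. Then $\mathrm{Reach}_{\mathcal A}$ is $\exists\mathbb R$-hard, even with three layers, blocks of size at most two, and $X=\{1\}$.*

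*Proof.* Take a system as in (F1). Give each variable a column with interval $[1/2,2]$, and use three squaring gadgets per product. Over both octagons and polyhedra, the table system is solvable exactly when the original system is. Apply Lemma 1. The weight sets over $\mathcal A$ lie between those over polyhedra and those over octagons, so the query has the same answer over $\mathcal A$. ∎

**Remark 2.** Add a column with two labels, interval $[0,1]$ and the constraint $z_j=0$. The ANN can meet this constraint, whereas the DNN of Appendix B computes $z_j=1/2$. The theorem thus holds even when the DNN is known to be safe. Deciding whether the abstraction is complete for a single query is therefore hard for the complement of $\exists\mathbb R$.

### 6.3 The Exponents Are Optimal

**Theorem 4.** *Assume ETH. There is $c>0$ such that, for every fixed $s\ge4$, $\mathrm{Reach}_{\mathcal A}$ cannot be decided within a polynomial factor of*

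- *$2^{cm}$ for intervals or columns,*
- *$s^{cm}$ for the powerset,*
- *$2^{cm^2}$ for octagons,*
- *$s^{cm^2}$ for polyhedra.*

*The last three bounds hold with three layers and $X=\{1\}$.*

For $s=4$ we have $n\le4m$. The octagon and polyhedral abstractions then require time $2^{\Omega(n^2)}$, although every query on every DNN with $n$ nodes can be decided with $2^n$ LPs.

## 7 Proof of the Lower Bounds

We reduce from Subset Sum with non-negative integer items and target $S$. The main task is to fit $N$ items into $O(\sqrt N)$ nodes. A single node will carry about $\sqrt N$ choices as the digits of its value, and one squaring gadget will force all those digits to be discrete.

### 7.1 Polyhedra

**Lemma 2.** *Let $s=2^b$ be fixed. Subset Sum with $k^2b$ items reduces to solving, over polyhedra, a table system with $O(k)$ rows, columns and constraints, and label sets of size at most $s$.*

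*Proof.* Divide the items into $k^2$ groups of size $b$. Let $c_{rj}(0),\dots,c_{rj}(s-1)$ be the subset sums of group $(r,j)$. We must decide whether there are digits $d_{rj}$ with $\sum_{r,j}c_{rj}(d_{rj})=S$.

Use $2k$ columns of value 1. Their labels are digits $q_1,\dots,q_k\in\{0,\dots,s-1\}$ and selectors $e_1,\dots,e_k\in\{0,1\}$. A matrix in the convex hull is the expected pure matrix under some joint distribution of all labels.

*Reading an expectation.* Let $o$ be the label of one column. Suppose $F=\sum_jF_j(o,l_j)$, where $l_j$ denotes the label of column $j$. Put $B=2\sum_j\max|F_j|$.

Add two rows, called $+$ and $-$, with the same label set as $o$. Under label $p$, row $\pm$ has entry $F_j(p,l_j)$ in column $j$, with $\pm B\,\mathbf 1[p\ne o]$ added in the column of $o$. For every choice of labels, row $+$ sums to at least $F$ and row $-$ sums to at most $F$. Hence
$$y^-\le\mathbb E F\le y^+ .$$
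Both are equalities if the two row labels always copy $o$. The constraint $y^-=y^+$ therefore makes $\mathbb EF$ available, without restricting the distribution of the column labels.

*The system.* Put
$$e=\sum_re_r,\qquad t=\sum_js^{-j}q_j,\qquad c_r=\sum_jc_{rj}(q_j).$$
Read the expectations of $e_r$, $e_re$, $e_rt$, $e_rc_r$ and $q_jt$. These are $5k$ readings, and they give $\mathbb Ee^2$ and $\mathbb Et^2$ as linear expressions. Set $\tau_r=k\,\mathbb E[e_rt]$. Using $k$ squaring gadgets, impose

$$\mathbb Ee_r=\frac1k\ \ (r\le k),\qquad \mathbb Ee^2=1,\qquad \mathbb Et^2=\frac1k\sum_r\tau_r^2,\qquad k\sum_r\mathbb E[e_rc_r]=S .$$

Given suitable digits $d_{rj}$, draw $r$ uniformly, set only the selector $e_r$ to 1, and put $q_j=d_{rj}$. Then $\tau_r\in[0,1]$ and all constraints hold.

Conversely, suppose the constraints hold. Since $\mathbb Ee=\mathbb Ee^2=1$, we have $e=1$ almost surely. The events $e_r=1$ thus partition the probability space, and $\tau_r=\mathbb E[t\mid e_r=1]$. The third constraint gives
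$$\sum_r\mathrm{Var}(t\mid e_r=1)=0 .$$
The value of $t$ determines its digits, so each $q_j$ has a constant value $d_{rj}$ on the event $e_r=1$. The last constraint says that $\sum_{r,j}c_{rj}(d_{rj})=S$. ∎

### 7.2 Octagons Generated by Four Points

A point in an octagon hull need not be an expectation, so octagons require another argument. We use the fact that the octagon hull of four points can have exponentially many vertices.

Let $\ell$ be even, and let $a_1,\dots,a_\ell>0$ satisfy $a_{j+1}\le a_j/4$. Coordinates with index above $\ell$ are taken to be zero. Define the octagon

$$K(a)=\{h\in\mathbb R^\ell:\ h_{j+1}\le h_j\le a_j-h_{j+1}\ \text{ for all } j\le\ell\}.$$

Its points are non-increasing sequences with $0\le h_j\le a_j$. For $b\in\{0,1\}^\ell$, define $h(b)\in K(a)$ backwards: $h_j=h_{j+1}$ if $b_j=0$, and $h_j=a_j-h_{j+1}$ if $b_j=1$.

Multiplying the two slacks at each position gives a telescoping identity:

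$$\pi(h):=\sum_j(h_j-h_{j+1})(a_j-h_j-h_{j+1})=\sum_ja_j(h_j-h_{j+1})-h_1^2. \tag{3}$$

All factors are non-negative on $K(a)$, and $\pi(h(b))=0$. The right side contains only one square.

**Lemma 3.** *Let $H(a)$ consist of $0$ and the three points $h(b)$ in which $b$ is the indicator of a residue class modulo 3. The octagon hull of $H(a)$ lies in $K(a)$. It contains $h(b)$ whenever $b_j=1$ for all even $j$.*

*Proof.* The first claim holds because $K(a)$ is an octagon containing $H(a)$.

For the second, let $h=h(b)$. Consider a form $\pm h_i\pm h_j$ with $i<j\le\ell+1$; the case $j=\ell+1$ covers the unary forms. We must find a point of $H(a)$ at which the form is at least as large as at $h$.

If the sign of $h_i$ is negative, the form is non-positive at $h$, and the point $0$ suffices. Otherwise, take the point $g\in H(a)$ for the residue class of $i$. It satisfies
$$g_{i+1}=g_{i+2}=g_{i+3}\le a_{i+3},\qquad g_i=a_i-g_{i+1}.$$
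For the form $h_i+h_j$ with $j\in\{i+1,i+2\}$, we get $g_i+g_j=a_i\ge h_i+h_j$. In every remaining case,
$$h_i\pm h_j\le a_i-h_{i+1}+a_{i+3},\qquad g_i\pm g_j\ge a_i-2a_{i+3}.$$
It suffices to show that $h_{i+1}\ge3a_{i+3}$. This is immediate if $i+3>\ell$. Otherwise, let $e$ be the even member of $\{i+1,i+2\}$. Then
$$h_{i+1}\ge h_e\ge a_e-a_{e+1}\ge3a_{e+1}\ge3a_{i+3}.\qquad∎$$

### 7.3 Octagons

We encode the items as small perturbations of the bounds $a_j$. A row can then certify that a subset sum is large. A second row, with the opposite perturbation, certifies that the same sum is small.

**Lemma 4.** *Subset Sum with $k^2$ items reduces to solving, over octagons, a table system with $O(k)$ rows, columns and constraints, and label sets of size at most four.*

*Proof.* Write the items as $c_{ri}$ with $r,i\le k$. Put $\Gamma=1+\sum c_{ri}$, and assume $0\le S<\Gamma$. Let $\ell=2k$, $\gamma_{r,2i-1}=c_{ri}$ and $\gamma_{r,2i}=0$. For $j\le\ell$ and $\sigma\in\{+1,-1\}$, define

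$$\varepsilon=\frac1{30\Gamma},\qquad a_j=\varepsilon^j,\qquad \eta=\frac{\varepsilon^{\ell+1}}{\ell},\qquad \delta=\frac{\eta^2}{4\Gamma},\qquad a^{r,\sigma}_j=a_j+\frac{\sigma\delta\gamma_{rj}}{a_j}.$$

These numbers have polynomially many bits, and
$$|a_j^{r,\sigma}-a_j|\le\eta\le\varepsilon a_j/\ell .$$
In particular, $a_j/2\le a_j^{r,\sigma}\le2a_j$, so Lemma 3 applies to $a^{r,\sigma}$.

*The system.* For each $r$, use a column of value $2t_r$, where $t_r\in[0,1]$. Add $\ell$ shared columns with the constant values
$$a_1,\quad a_1-a_2,\quad\dots,\quad a_{\ell-1}-a_\ell .$$
Row $(r,\sigma)$ is labeled by the points $h\in H(a^{r,\sigma})$. It has entry $h_1$ in the column of $t_r$, and entries $-h_1,h_2,\dots,h_\ell$ in the shared columns. Using $k$ squaring gadgets, impose the two constraints

$$\sum_r\big(y^{r,\sigma}-t_r^2\big)\ge\delta\left(\sigma S-\tfrac14\right),\qquad\sigma=\pm1. \tag{4}$$

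*Meaning of the constraints.* Entries of these rows depend only on the row label. Octagons also preserve the relation between the entries $h_1$ and $-h_1$. Hence the rows range independently over points $h^{r,\sigma}$ of the octagon hulls of the sets $H(a^{r,\sigma})$.

For such a point $h$, put $\beta_j=(h_j-h_{j+1})/a_j\in[0,2]$. Applying (3) with the bounds $a^{r,\sigma}$ gives

$$y^{r,\sigma}=2t_rh_1-\sum_ja_j(h_j-h_{j+1})=t_r^2-(t_r-h_1)^2-\pi(h)+\sigma\delta\sum_j\gamma_{rj}\beta_j .$$

Define
$$B^\sigma=\sum_{r,j}\gamma_{rj}\beta_j^{r,\sigma}\in[0,2\Gamma],\qquad E^\sigma=\sum_r\Big(\pi(h^{r,\sigma})+(t_r-h_1^{r,\sigma})^2\Big)\ge0 .$$
Then (4) is equivalent to

$$E^\sigma/\delta\le\sigma(B^\sigma-S)+\tfrac14. \tag{5}$$

Say that $h\in K(a^{r,\sigma})$ *has bits* $b$ if, for every $j$,

- $b_j=0$ implies $h_j-h_{j+1}\le\eta$, and
- $b_j=1$ implies $a_j^{r,\sigma}-h_j-h_{j+1}\le\eta$.

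In the first case $\beta_j\le\varepsilon$. In the second, $|h_j-h_{j+1}-a_j|\le2\eta+2h_{j+1}\le6\varepsilon a_j$. Either way,

$$|\beta_j-b_j|\le6\varepsilon. \tag{6}$$

*From a subset to a solution.* Suppose a subset sums to $S$. Record it in the odd positions of vectors $b^1,\dots,b^k$, and set the even positions to 1. By Lemma 3, we may take $h^{r,\sigma}=h(b^r)$, computed with the bounds $a^{r,\sigma}$. Let $t_r=h_1^{r,+}\in[0,1]$.

By (6), $|B^\sigma-S|\le6\varepsilon\Gamma=1/5$. Also $E^+=0$. The first coordinate of $h(b)$ is a combination of the bounds whose coefficients lie in $\{0,\pm1\}$ and depend only on $b$. Hence
$$E^-\le(2\delta\Gamma/a_\ell)^2=\delta\,\Gamma\eta^2/a_\ell^2\le\delta\,\Gamma\varepsilon^2<\delta/20 .$$
So (5) holds for both signs.

*From a solution to a subset.* By (5), $E^\sigma\le\delta(2\Gamma+1/4)\le\eta^2$. Every product in (3) is therefore at most $\eta^2$, so every $h^{r,\sigma}$ has some bits $b^{r,\sigma}$. Moreover, $|h_1^{r,+}-h_1^{r,-}|\le2\eta$.

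Fix $r$ and omit it from the notation. We show by induction on $j$ that $|h_j^+-h_j^-|\le4j\eta$ and $b_j^+=b_j^-$. Suppose the first assertion holds at $j$, so the difference is at most $4\varepsilon a_j$. Bit 0 gives $h_j\le3\varepsilon a_j$, while bit 1 gives $h_j\ge(1-6\varepsilon)a_j$. Since $13\varepsilon<1$, the bits agree. According to their common value, $h_{j+1}$ is within $2\eta$ of $h_j$ or of $a_j-h_j$, for both signs. The difference thus grows by at most $4\eta$, which completes the induction.

The common bits define a subset sum $S'=\sum_{r,j}\gamma_{rj}b_j^r$. By (6), $|B^\sigma-S'|\le1/5$. By (5), $\sigma(B^\sigma-S)\ge-1/4$. Using both signs gives $|S'-S|\le9/20$. Both numbers are integers, so $S'=S$. ∎

### 7.4 Proof of Theorem 4

Take a Subset Sum instance with $N$ items, padded with zeros when necessary. Rounding $s$ down to a power of two changes $\log s$ by at most a factor of two, so assume $s=2^b$.

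*Octagons and polyhedra.* Lemmas 1 and 4 give an instance with $m^2=O(N)$. Lemmas 1 and 2 give an instance with $m^2\log s=O(N)$.

*Powerset.* Divide the items into $k$ groups of size $b$. Give group $j$ a column of value 1 and a row, both labeled by the subsets of the group. Their common entry is $\mathbf 1[p=q]$. Require the row value to be 1. This says $\sum_p\mu_j(p)\lambda_j(p)=1$, which forces $\lambda_j$ to be a point mass and permits every point mass. One more row adds up the selected subsets and is required to equal $S$. Lemma 1 gives $m\log s=O(N)$.

*Intervals and columns.* Use the trivial partition, so that the ANN is the DNN. Its inputs are $t_1,\dots,t_N\in[0,1]$ and the constant 1. Require $\mathrm{ReLU}(t_i)=\mathrm{ReLU}(2t_i-1)$, which holds exactly when $t_i\in\{0,1\}$. Also require $\sum_ic_i\,\mathrm{ReLU}(t_i)=S$. Here $m=O(N)$.

For large $N$, all implied constants are independent of $s$. For sufficiently small $c$, any of the stated running times would therefore contradict (F3). ∎

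These reductions also give the NP-hardness claims in Section 1. Together with Theorems 2 and 3, they establish the whole table.

## 8 Related Work

The closest work is that of Sotoudeh and Thakur [20], from whom we take the ANN semantics and the abstraction algorithm. The interval case and its linear encoding are due to Prabhakar and Afzal [16]. Linearity of interval systems on each orthant goes back to Oettli and Prager [13]. Other merging schemes [4,7] return ordinary DNNs, so our lower bounds do not apply to them. We know of no earlier complexity analysis of the octagon, polyhedral or powerset abstraction.

Dependencies between uncertain coefficients are a known source of non-linearity. They produce general semialgebraic solution sets in interval linear systems [3], whereas rank-one dependencies lead to linear boundaries [15]. Chonev [6] proves $\exists\mathbb R$-completeness for interval Markov chains with tied transitions. Hardness for hand-written ANNs with tied weights is therefore to be expected. Theorem 1 adds the exact boundary for all polytopes, and Theorem 3 shows that merging alone crosses it.

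Theorem 1 is related in spirit to the definability of multiplication from non-semilinear sets [11], and to the classification of curved constraints by Miltzow and Schmiermann [12]. For neural networks, $\exists\mathbb R$ has appeared in training [2] and in verification with activations that are not piecewise linear [21].

The polytope $K(a)$ is a rescaled Klee–Minty cube [10]. Its connection to the parabola underlies Yarotsky's approximation of squaring [22], and a related construction appears in [5]. Pardalos and Vavasis [14] showed that a single non-convex square can encode many discrete choices. Our argument additionally generates the required vertices from four points, and shares the columns among all the cubes. These two steps are what yield the quadratic exponent.

## 9 Conclusion and Future Directions

The number of nodes does not by itself determine how hard an ANN is to verify. With octagons or polyhedra, merging can turn an NP problem into an $\exists\mathbb R$-complete one and square the exponent of its running time. Two alternatives avoid this. The column domain refines intervals with the same bound on the number of LPs. The powerset domain proves everything that any other domain proves for the same partition, using at most $\min\{s^{3m},3^n\}$ LPs.

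Our lower bounds concern the worst case, and the quadratic ones use weights with polynomially many bits. They do not predict solver performance on trained networks, and the optimal exponent for short weights remains open. We also do not know whether the quadratic bound holds for every convex domain between octagons and polyhedra, as $\exists\mathbb R$-hardness does. Finally, it would be interesting to extend Theorem 1 to curved weight sets such as ellipsoids.

## A Proof of Theorem 1

**Lemma 5.** *If $P\subset\mathbb R^{a\times b}$ is tame, there is a finite set $U\subset\mathbb Z^a$ such that, for every $x$,*
$$Px=\{y:\ u^Ty\le\max_Vu^TVx\ \text{ for all }u\in U\},$$
*where $V$ ranges over the vertices of $P$. Each $u\in U$ has size polynomial in the description of $P$.*

*Proof.* Choose a nonzero column from each rank-one difference of vertices. Let $\Delta$ consist of these columns and the unit vectors. The hyperplanes orthogonal to members of $\Delta$ divide $\mathbb R^a$ into pointed, full-dimensional cones. Let $U$ contain the primitive integer generators of their extreme rays. Each ray is determined by $a-1$ of the hyperplanes, so its generator has polynomial size.

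For a pair with $\mathrm{rank}(V-V')\ge2$, the set of $x$ for which $[Vx,V'x]$ is an edge of $Px$ is semialgebraic. By tameness it has empty interior, so it is nowhere dense. Every vertex of $Px$ is the image of a vertex of $P$. Hence, for a dense set of $x$, every edge of $Px$ is parallel to a member of $\Delta$.

Fix such an $x$. A vector $u$ in the interior of a cone is orthogonal to no edge, so it has a unique maximizer in $Px$. This maximizer is locally constant in $u$, hence constant on the interior of the cone. The support function $u\mapsto\max_Vu^TVx$ is therefore linear on each cone. By continuity in $x$, this holds for all $x$. The support inequalities for $u\in U$ thus imply those for every $u$. ∎

**Lemma 6.** *If $P$ is wild, then $\{(t,t^2):0\le t\le1\}$ is a projection of a set defined by two conditions $y\in Px$, $y'\in Px$ and rational linear constraints.*

*Proof.* Take a pair $V,V'$ that is visible on an open set $O$ and for which $E=V-V'$ has rank at least two. For $x\in O$, impose
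$$y\in Px,\qquad y'\in Px,\qquad y+y'=(V+V')x.$$
The midpoint of $y$ and $y'$ lies on the edge $[Vx,V'x]$, so both points lie on it. The possible values of $v=y-V'x$ are therefore exactly $\lambda Ex$ with $0\le\lambda\le1$.

Renumber so that rows $E_1,E_2$ are linearly independent. Choose a rational $x_0\in O$ with $E_1x_0\ne0$. Choose a rational $d$ with $E_1d=0$ and $E_2d\ne0$, short enough that $x_0+td\in O$ for all $t\in[0,1]$. Impose
$$0\le t\le1,\qquad x=x_0+td,\qquad v_1=t\,E_1x_0 .$$
The last equation says $\lambda=t$. Hence $v_2=t\,E_2x_0+t^2E_2d$, which expresses $t^2$ linearly in $t$ and $v_2$. ∎

*Proof of Theorem 1.* Suppose $P$ is tame. Lemma 5 describes every $Px$ with one finite set of normals, which gives condition 2. It also gives
$$G(P)=\bigcup_{(V_u)_{u\in U}}\{(x,y):u^Ty\le u^TV_ux\ \text{ for all }u\in U\}, \tag{7}$$
where each $V_u$ ranges over the vertices. This is condition 3.

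Suppose $P$ is wild. Since $E$ has rank at least two, the edge vector $Ex$ takes infinitely many directions on $O$, so condition 2 fails. Condition 3 fails by Lemma 6, because finite unions of polyhedra are closed under intersection and projection.

If all layers of an ANN are tame, then by (7) its traces form a union of polyhedra whose inequalities have polynomial size. By (F4), a positive query has a rational trace of polynomial size. Each condition $w\in Pv$ on this trace can be checked by an LP, so the problem is in NP. It is NP-hard already for DNNs.

Finally, suppose the domain contains a wild $P$, and take a system as in (F1). Build a three-layer ANN with identity activations, whose inputs are the variables and the constant 1. The first layer is exact. It copies the inputs and, for each square $t^2$ that is needed, computes two copies of $x_0+td$. The second layer is a block-diagonal sum of an identity matrix and copies of $P$. The third layer is exact and computes the linear forms constrained in Lemma 6 and in the system. The box $Y$ imposes those constraints. This proves $\exists\mathbb R$-hardness. Membership follows by taking the weights and the trace as real variables. ∎

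## B Proof of Lemma 1

*Proof.* For each column $j$, add a row with constant entry 1 in that column. Its value is $z_j$, so we may assume that the constraints mention only $y$. Duplicate a label where necessary so that every column has at least two.

Let $B=\sum_{i,j}\max|M_{ij}|\cdot\max I_j$. Add a column of value 1 with constant entry $B$ in every row. This replaces each $y_i$ by $y_i+B\ge0$, and we shift the constraints accordingly. None of these changes affects solvability in the three domains. Now build the DNN.

- The first hidden layer has a block $\{(j,q):q\in Q_j\}$ for each column. Each of its nodes has an endpoint of $I_j$ as its weight from the single input, and both endpoints are used.
- The second hidden layer has a block $\{(i,p):p\in R_i\}$ for each row. The weight from $(j,q)$ to $(i,p)$ is $M_{ij}(p,q)/|Q_j|$.
- Each constraint $\sum_if_iy_i\in J$ has an output node, with weight $f_i/|R_i|$ from every $(i,p)$. The corresponding side of $Y$ is $J$.

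The mergings of the first layer form the box $\prod_jI_j$. The third layer has a single merging, namely the matrix of the constraints. Taking hulls changes neither set. The binary mergings of the second layer are the pure matrices, and its general mergings are their expectations under independent labels.

On input 1, all hidden pre-activations are non-negative, so the ReLUs act as the identity. The traces are therefore exactly the solutions of the table system. ∎
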